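# Input Sharing Without a Communication Network for Parallel Actuators Driving Uncertain Linear Minimum-Phase Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether $N$ parallel actuators can regulate an uncertain linear minimum-phase plant, and share its input equally, when their controllers exchange no messages. The actuators are known first-order systems, possibly unstable. The controllers are linear with bounded time-varying coefficients, and the steady-state plant input is not identically zero. We first show that exact regulation and exact sharing, with a uniformly stable closed loop, are achievable if and only if the steady-state input is bounded. The two errors can decay like $1/t$, but they cannot both be integrable. We then allow each actuator a steady ripple of relative size $\epsilon\le 1/2$. Given a common clock and a bounded steady-state input, ripples that cancel at equal shares yield exponential stability, exact regulation, and exact sharing on average. Finally, suppose the shares must recover from the restart of an actuator in time $\tau$, measured in an integral-square sense and larger than a plant-dependent constant. We prove that the least possible $L_2$ gain from load disturbance and sensor noise to actuator imbalance is, up to constant factors,

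$$\frac1\epsilon\Big(1+\frac N\tau+\frac{\sqrt N}{\epsilon\tau}\Big)^{r}$$

where $r$ is the relative degree of the plant.

**Index Terms**—Robust output regulation, parallel actuators, input sharing, decentralized control, fundamental limitations.

## I. Introduction

Output regulation theory treats the tracking and rejection of signals produced by an exosystem. For an uncertain plant, its main tool is an internal model that reproduces the steady-state plant input [2]. When several actuators drive the plant in parallel, this input must also be divided among them. The regulated error depends only on the total input, so it does not reveal whether the division is equal.

General solutions of this problem use a communication network. Lim and Oh [3] treated known linear plants, and Xu, Su, and Liu [4] allowed small plant uncertainties. Uncertain actuators were considered in [5]. Xu, Liu, and Lin [1] handled minimum-phase plants with arbitrary compact uncertainty and possibly unstable actuators. They obtain sharing by coupling the internal models over a connected graph, and they introduce this coupling as something that sharing requires.

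Communication-free methods have mainly been developed for power systems. Decentralized integrators restore the frequency but leave the shares dependent on the initial state, whereas leaky integrators share the load but leave a steady error [6]. Other schemes coordinate converters through a small injected AC signal, which remains present on the common bus [7], [8]. In multiphase converters, current imbalance can be estimated from the switching ripple [9]. More broadly, time-varying feedback can remove decentralized fixed modes [10], and a plant can act as a channel between controllers [11].

To our knowledge, these works do not determine whether the network in [1] can be removed, or what removing it must cost. This paper answers both questions for linear controllers. It makes three contributions.

- First, with a uniformly stable closed loop, exact regulation and sharing are possible without a network if and only if the steady-state plant input is bounded. The errors can be $O(1/t)$, and the exponent is optimal.
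- Second, when this input is bounded and the controllers have a common clock, we construct an exponentially stabilizing law with exact regulation. The shares are equal up to an arbitrarily small zero-mean ripple that does not reach the plant in steady state.
- Third, for recovery times above a constant, we find the optimal trade-off among ripple, recovery time, number of actuators, and disturbance amplification, up to constant factors. The lower bound covers nonidentical linear time-varying controllers of any finite order.

Our design builds on the sum dynamics used in [1]. Each controller modulates its internal model state onto a carrier, and the carriers add up to zero. The plant therefore receives a ripple only when the internal models disagree, and each controller corrects its state by demodulating the regulated error. Reading imbalance from a residual ripple is the idea of [9]. The lower bounds splice the motions of individual actuators into new closed-loop motions, in the spirit of indistinguishability arguments in distributed computing [12].

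Section II states the two problems. Section III solves the problem of exact sharing, and Section IV establishes the trade-off. Section V gives an example and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_1$ are the $L_2$ and $L_1$ norms in time. The symbol $\mathbf e_k$ denotes a standard basis vector, $\otimes$ is the Kronecker product, and $\mathrm j=\sqrt{-1}$. We put $\mathcal L_0=I_N-\mathbf 1_N\mathbf 1_N^T/N$. A transfer function applied to a signal means the zero-state response.

## II. Problem Formulation

We use the plant and exosystem of [1]:

$$\begin{aligned}
\dot z&=A_1z+A_2\xi_1+E_0v\\
\dot\xi_k&=\xi_{k+1},\quad k=1,\dots,r-1\\
\dot\xi_r&=A_3z+\sum_{k=1}^r c_k\xi_k+E_rv+bu_p\\
\dot v&=Sv,\qquad e=\xi_1-Fv.
\end{aligned}\tag{1}$$

The input $u_p$ and the regulated error $e$ are scalar. All coefficients except $S$ depend continuously on a parameter $w$ in a compact set $\mathbb W$. For every $w\in\mathbb W$, $A_1$ is Hurwitz and $b>0$. The transfer function from $u_p$ to $e$ is $P=b/Q$, where

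$$Q(s)=s^r-\sum_{k=1}^r c_ks^{k-1}-A_3(sI-A_1)^{-1}A_2 .$$

On $\operatorname{Re}s\ge0$, the function $Q$ is analytic and, uniformly in $w$,

$$|Q(s)-s^r|\le C(1+|s|)^{r-1}.\tag{2}$$

There are $N\ge2$ actuators

$$\dot x_i=ax_i+b_au_i,\qquad y_i=x_i,\qquad u_p=\sum_{i=1}^Ny_i+d\tag{3}$$

with known $a\in\mathbb R$ and $b_a>0$. Here $d$ is a load disturbance. We write $\mathbf y=\mathrm{col}(y_1,\dots,y_N)$ and call $\mathcal L_0\mathbf y$ the *imbalance*.

Controller $i$ measures $y_i$ and $e+\nu$, where $\nu$ is the noise of the common error sensor. A *communication-free law* has the form

$$u_i=K_i(t,e+\nu,y_i,\varrho_i),\qquad \dot\varrho_i=H_i(t,e+\nu,y_i,\varrho_i).\tag{4}$$

The state $\varrho_i$ has any finite dimension. The maps $K_i,H_i$ are linear in their last three arguments, with bounded piecewise continuous coefficients that do not depend on $w$. Unless stated otherwise, $d=\nu=0$.

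Actuator $i$ and its controller form *unit* $i$. Its state $X_i=\mathrm{col}(x_i,\varrho_i)$ obeys an equation

$$\dot X_i=\mathsf A_i(t)X_i+\mathsf B_i(t)(e+\nu).\tag{5}$$

If $S$ has no eigenvalue in the open left half-plane, then $ZS=A_1Z+A_2F+E_0$ has a unique solution $Z$. The *steady state* of the plant, on which $e=0$, is

$$z=Zv,\qquad \xi_k=FS^{k-1}v,\qquad u_p=u^*:=\Xi v\tag{6}$$

with $\Xi=b^{-1}\big(FS^r-A_3Z-\sum_kc_kFS^{k-1}-E_r\big)$.

**Assumption 1.** No eigenvalue of $S$ lies in the open left half-plane, and $\Xi(w)\neq0$ for some $w\in\mathbb W$.

**Assumption 2.** For each $w\in\mathbb W$, $\Xi(w)e^{St}$ is bounded on $t\ge0$.

Under both assumptions, $u^*$ is a finite sum of constants and sinusoids. We denote by $\bar u$ the root-mean-square value of the equal share $u^*/N$.

**Problem 1.** Find a law (4) with the following properties for every $w\in\mathbb W$.

- (I) For $v=0$, the origin of the closed loop is uniformly stable and attractive.
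- (II) Every solution satisfies $e(t)\to0$.
- (III) Every solution satisfies $y_i(t)-y_j(t)\to0$ for all $i,j$.

**Problem 2.** Given $\epsilon\in(0,1/2]$, $\tau>0$, and $\Gamma>0$, find a law (4) with the following properties for every $w\in\mathbb W$.

- (i) For $v=0$, the closed loop is uniformly exponentially stable.
- (ii) For every $v(0)$ there is a *nominal solution*, marked by a star, that satisfies (6) and $|y_i^*(t)-u^*(t)/N|\le\epsilon\bar u$ for all $i$ and $t\ge0$.
- (iii) If, on the nominal solution, the state of any one unit is reset to zero at any time $t_0\geq 0$, then
$$\int_{t_0}^\infty|\mathcal L_0(\mathbf y-\mathbf y^*)|^2dt\le\tau\bar u^2 .$$
- (iv) For $v=0$ and zero initial state, $\|\mathcal L_0\mathbf y\|\le\Gamma\|\mathrm{col}(d,\nu)\|$ for all $d,\nu\in L_2$.

Let $\Gamma^*(N,\epsilon,\tau)$ be the infimum of the values $\Gamma$ for which Problem 2 is solvable.

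*Remark 1.* Problem 1 is the problem of [1] with no network and with time-varying laws admitted. For time-invariant laws, (I) is ordinary asymptotic stability. In Problem 2, properties (i) and (ii) imply that $e\to0$ exponentially from every initial state. Property (iii) models the restart of one actuator. A restart removes about one share, so $\tau$ measures how long the imbalance lasts.

## III. Robust Output Regulation with Exact Input Sharing

### A. Internal Model

Let $p(s)$ be the monic polynomial whose roots are the distinct eigenvalues of $S$ on the imaginary axis, and let $l=\deg p$. The following lemma is a standard high-gain result (cf. [1], [2]), in the form needed here.

**Lemma 1.** Under Assumptions 1 and 2, there is a regulator

$$\dot\eta=\Phi\eta+Ge,\qquad\dot\varsigma=A_c\varsigma+B_ce,\qquad u_p=\Psi\eta+C_c\varsigma\tag{7}$$

that stabilizes the plant for all $w\in\mathbb W$. Here $\Phi$ is skew-symmetric with characteristic polynomial $p$, the pair $(\Phi,\Psi)$ is observable, and $A_c$ is Hurwitz.

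*Proof:* See Appendix A. ∎

We call the plant in feedback with (7) the *main loop*. It does not depend on $N$. By observability and equivalence of norms, every equal share can be written as

$$u^*(t)/N=\Psi e^{\Phi t}\eta^0,\qquad|\eta^0|\le C\bar u.\tag{8}$$

In both of our designs, controller $i$ forms a command $\chi_i$ from its own state and applies

$$u_i=\big(\dot\chi_i+\chi_i-(a+1)x_i\big)/b_a.\tag{9}$$

The derivative $\dot\chi_i$ is evaluated from the controller's state equation, so no measurement is differentiated. Then $x_i-\chi_i$ decays like $e^{-t}$, whatever the sign of $a$.

### B. A Vanishing Leak

Consider (9) together with

$$\begin{aligned}
\dot\eta_i&=\Big(\Phi-\frac{2}{t+t_i}I\Big)\eta_i+\frac1NGe\\
\dot\varsigma_i&=A_c\varsigma_i+\frac1NB_ce,\qquad\chi_i=\Psi\eta_i+C_c\varsigma_i.
\end{aligned}\tag{10}$$

The offsets $t_i>0$ are arbitrary, so no common time origin is needed. This law combines the leak of [6] with vanishing Tikhonov regularization [13].

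**Lemma 2.** Under Assumptions 1 and 2, the law (9), (10) solves Problem 1. Moreover, $e$ and all $y_i-y_j$ are $O(1/t)$.

*Proof:* First let $v=0$ and $t_i=1$ for all $i$. The closed loop has three parts.

- The quantities $x_i-\chi_i$ and $\varsigma_i-\varsigma_j$ decay exponentially.
- Each $\eta_i-\eta_j$ has a transition matrix from $t'$ to $t$ of norm $((t'+1)/(t+1))^2$.
- The plant and the sums $\sum\eta_i$, $\sum\varsigma_i$ form the main loop, driven by $\sum(x_i-\chi_i)$, with a perturbation of its matrix that tends to zero. This part is uniformly exponentially stable.

The whole transition matrix is therefore bounded by a constant times $((t'+1)/(t+1))^2$. General offsets perturb the system matrix by $O((t+1)^{-2})$. This is integrable, so Gronwall's inequality preserves the bound. Hence (I) holds.

For general $v$, subtract the motion given by (6), $\eta_i=e^{\Phi t}\eta^0$, $\varsigma_i=0$, and $x_i=\chi_i$. The deviation obeys the unforced equations with an added input $O(1/(t+1))$. By the transition bound, it is bounded. We may thus regard the offsets as a further input $O((t+1)^{-2})$ to the system with all $t_i=1$.

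In that system the main loop receives an input $O(1/(t+1))$, so $e=O(1/t)$. The differences $\eta_i-\eta_j$ receive only the input $O((t+1)^{-2})$. They are therefore bounded by a constant times $(t+1)^{-2}(1+\int_0^tdt')=1/(t+1)$. ∎

### C. Solvability of Problem 1

**Lemma 3.** Under Assumption 1, suppose a law (4) solves Problem 1. Then Assumption 2 holds. Moreover, along every solution with $u^*\not\equiv0$,

$$\int_0^\infty\big(|e|+|y_i-y_j|\big)dt=\infty\quad\text{for all }i\ne j.\tag{11}$$

*Proof:* Fix a solution and $i\neq j$. Define a curve $Y(t)$ in the closed-loop state space by placing unit $i$ at $X_i(t)$, unit $j$ at $-X_j(t)$, and the plant and the other units at zero. By (1) and (5),

$$\dot Y=\mathcal A(t)Y+g(t),\qquad|g|\le\text{const}\cdot\big(|e|+|y_i-y_j|\big)$$

where $\mathcal A(t)$ is the closed-loop matrix. By (I), its transition matrix is uniformly bounded and tends to zero for each fixed initial time. By (II) and (III), $g\to0$, so $Y=o(t)$. If $g$ is integrable, dominated convergence gives $Y\to0$. Since $y_i$ is a coordinate of $Y$ and $u_p-Ny_i\to0$, we conclude that

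$$u_p=o(t),\qquad\text{and }u_p\to0\text{ if (11) fails.}\tag{12}$$

Put $\bar z=z-Zv$. Then $\dot{\bar z}=A_1\bar z+A_2e$, so $\bar z\to0$. Also,

$$b(u_p-u^*)=e^{(r)}-\sum_kc_ke^{(k-1)}-A_3\bar z .$$

Choose a smooth $\phi$ with compact support in $(0,1)$ such that $\int\phi(t')e^{\lambda t'}dt'\ne0$ for all eigenvalues $\lambda$ of $S$. Integration by parts gives

$$\int\phi(t')(u_p-u^*)(t+t')\,dt'\to0 .$$

Thus (12) also holds with $u_p$ replaced by $\int\phi(t')u^*(t+t')dt'$. This function is an exponential polynomial with the same exponents and degrees as $u^*$, and the exponents lie in the closed right half-plane. Such a function is $o(t)$ only if all its exponents are imaginary and all its degrees are zero. It tends to zero only if it vanishes identically. Both claims follow. ∎

Lemmas 2 and 3 give our first result.

**Theorem 1.** Under Assumption 1, Problem 1 is solvable if and only if Assumption 2 holds. In that case, (9), (10) achieves errors $O(1/t)$, while every law (4) that solves Problem 1 satisfies (11) whenever $u^*\not\equiv0$.

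*Remark 2.* Exponential convergence thus requires relaxing (II) or (III). The leaky integrator of [6] relaxes (II). Problem 2 keeps (II) and relaxes (III) by a ripple.

## IV. Robust Output Regulation with Input Sharing Through the Plant

Assumptions 1 and 2 hold throughout this section. The letters $C$ and $c$ denote positive constants that depend only on the family (1). In particular, they are independent of $N$, $\epsilon$, $\tau$, and the parameters $T$, $\Omega$ below.

Let $n=(N-1)l$ and $T\ge1$. Divide time into slots $I_m=[mT/n,(m+1)T/n)$, $m\ge0$. For a positive integer multiple $\Omega$ of $2\pi n/T$, define

$$\varphi(t)=\sqrt{2n}\,\sin(\Omega t)\,\mathbf e_{1+(m\bmod n)}\in\mathbb R^n,\qquad t\in I_m .$$

This function is continuous and $T$-periodic, and it has zero mean on each slot.

Let $V\in\mathbb R^{N\times(N-1)}$ be the discrete cosine matrix

$$V_{ik}=\sqrt{2/N}\,\cos\frac{\pi k(2i-1)}{2N}.$$

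It satisfies $V^TV=I$ and $VV^T=\mathcal L_0$. Define carriers $q_i(t)\in\mathbb R^l$ by $\mathrm{col}(q_1,\dots,q_N)=(V\otimes I_l)\varphi$. Only one component of $\varphi$ is active at a time, so

$$\sum_iq_i=0,\qquad|q_i|\le2\sqrt l.\tag{13}$$

For $\kappa,\mu\in(0,1)$, the proposed law is (9) together with

$$\begin{aligned}
\dot\eta_i&=\Phi\eta_i+\frac1NG(e+\nu)-\frac{\mu}{\kappa T}e^{\Phi t}q_i\hat e_i\\
\dot\varsigma_i&=A_c\varsigma_i+\frac1NB_c(e+\nu)\\
\chi_i&=\Psi\eta_i+C_c\varsigma_i+\kappa q_i^Te^{-\Phi t}\eta_i .
\end{aligned}\tag{14}$$

Here $\hat e_i$ is the output of a local filter with input $e+\nu$. All units use the same minimal realization of the stable proper transfer function $s^rB(s)$, where

$$B(s)=\frac{s}{s+\mu\Omega}\Big(1+\frac{\mu s}{\Omega}\Big)^{-r}.$$

This law has the form (4).

### A. Sum and Disagreement Dynamics

The quantities $x_i-\chi_i$, $\varsigma_i-\varsigma_j$, and the differences of the filter states obey autonomous Hurwitz equations. They enter the remaining equations through bounded coefficients, so they do not affect exponential stability. They also vanish in experiment (iv), on the nominal solution constructed below, and after the reset in (iii). We therefore set them to zero and write $\hat e_i=\hat e$.

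Define

$$\eta=\sum_i\eta_i,\quad\varsigma=\sum_i\varsigma_i,\quad\theta=(V^T\otimes e^{-\Phi t})\,\mathrm{col}(\eta_1,\dots,\eta_N),\quad f=\varphi^T\theta .$$

By (13) and (14),

$$\begin{aligned}
\dot\eta&=\Phi\eta+G(e+\nu),&\dot\varsigma&=A_c\varsigma+B_c(e+\nu)\\
u_p&=\Psi\eta+C_c\varsigma+\kappa f+d,\qquad&\dot\theta&=-\frac{\mu}{\kappa T}\varphi\hat e .
\end{aligned}\tag{15}$$

Thus the sums form the main loop, and the disagreement $\theta$ acts on it as a load disturbance $\kappa f$. The imbalance is

$$\mathcal L_0\mathbf y=(V\otimes\Psi e^{\Phi t})\theta+\kappa\mathcal L_0\,\mathrm{col}(q_i^Te^{-\Phi t}\eta_i).$$

Since $e^{\Phi t}$ is orthogonal and $\sum_i|\eta_i|^2=|\theta|^2+|\eta|^2/N$, we obtain

$$|\mathcal L_0\mathbf y|\le C(|\theta|+|\eta|).\tag{16}$$

Let $P_c$ be the transfer function of the main loop from $d$ to $e$. It is stable, with relative degree $r$ and high-frequency gain $b$. By compactness of $\mathbb W$, $|s^rP_c(s)-b|\le C/(1+|s|)$ on the imaginary axis.

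Put $\mathcal H=s^rP_cB$. For $v=0$ and an initial time $t_0$, the last equation of (15) becomes

$$\dot\theta=-\frac\mu T\varphi\,(\mathcal Hf+h),\qquad f=\varphi^T\theta.\tag{17}$$

Here $\mathcal H$ is at rest at $t_0$. The signal $\kappa h$ is the part of $\hat e$ caused by $d$, $\nu$, and the initial states of the main loop and the filter.

**Lemma 4.** There is $\mu\in(0,1)$, depending only on the family (1), such that for all $\Omega\ge1/\mu$ as above, $w\in\mathbb W$, and $t_0\ge0$, the solutions of (17) on $[t_0,\infty)$ satisfy

$$\|\theta\|+\|f\|\le C\Big(\sqrt T\,|\theta(t_0)|+\min\big\{\|h\|,\ \sqrt{n/T}\,\|h\|_1\big\}\Big).$$

*Proof:* See Appendix B. ∎

### B. Regulation and Input Sharing Properties

Fix $\mu$ as in Lemma 4, and write

$$\Lambda=1+\frac N\tau+\frac{\sqrt N}{\epsilon\tau}.$$

**Lemma 5.** There is a constant $\tau_0\ge1$, depending only on the family (1), with the following property. For all $N\ge2$, $\epsilon\in(0,1/2]$, and $\tau\ge\tau_0$, the law (9), (14) with suitable $\kappa,T,\Omega$ solves Problem 2 with $\Gamma=C\Lambda^r/\epsilon$.

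*Proof:* For $T\ge1$, let $\Omega$ be the least integer multiple of $2\pi n/T$ such that

$$\Omega\ge\max\Big\{\frac1\mu,\ \frac{\sqrt N}{\epsilon T}\Big\}.\tag{18}$$

*Property (ii).* Take $\eta_i=e^{\Phi t}\eta^0$, $\varsigma_i=0$, zero filter states, and $x_i=\chi_i$. Then

$$y_i^*=u^*/N+\kappa q_i^T\eta^0.\tag{19}$$

By (13), these outputs sum to $u^*$. Together with (6), they define a solution with $e\equiv0$. By (8) and (13), the choice $\kappa=c\epsilon$ with $c$ small gives the ripple bound.

*Property (i).* Let $v=0$. For any initial state, $h$ decays exponentially. Lemma 4 gives $\theta,f\in L_2$, so the states of the main loop and the filter are also in $L_2$. The system formed by the plant, the filter, and (15) is $T$-periodic. Since all its solutions are in $L_2$, its Floquet multipliers lie in the open unit disk. The change of coordinates and its inverse are bounded, so (i) holds.

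*Property (iii).* The deviation from the nominal solution solves the equations with $v=0$. At $t_0$, its plant, filter, and $\varsigma$ states are zero, and $|\eta(t_0)|+|\theta(t_0)|\le C\bar u$.

Let $e_0$ be the error in the free response of the main loop from this state. The plant starts at rest, so $e_0,\dots,e_0^{(r-1)}$ vanish at $t_0$. Hence $\kappa h=B\,e_0^{(r)}$. By exponential stability of the main loop, $e_0^{(r)}$, extended by zero to $t<t_0$, has total variation at most $C\bar u$. The impulse response of $B(s)/s$ has $L_1$ norm $1/(\mu\Omega)$. Therefore

$$\|h\|_1\le\frac{C\bar u}{\epsilon\Omega}.$$

Lemma 4 and (18) give $\|\theta\|+\|f\|\le C\sqrt T\bar u$. The main loop gives $\|\eta\|\le C(\bar u+\|f\|)$. By (16), the integral in (iii) is at most $\tau_0T\bar u^2$ for some constant $\tau_0\ge1$. Choose $T=\tau/\tau_0$. Then (iii) holds, and $\Omega\le C\Lambda$.

*Property (iv).* Let $S_c$ be the stable transfer function of the main loop from $\nu$ to $e+\nu$. Then $\kappa h=s^rB\,(P_cd+S_c\nu)$. On the imaginary axis, $|s^rB|\le(\Omega/\mu)^r$, so

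$$\|h\|\le\frac{C\Omega^r}{\epsilon}\|\mathrm{col}(d,\nu)\|.$$

Also $\|\eta\|\le C(\|f\|+\|\mathrm{col}(d,\nu)\|)$. Lemma 4 and (16) complete the proof. ∎

*Remark 3.* The ripple in (19) has zero mean on each slot. Hence, along every solution, the slot averages of $y_i-y_j$ tend to zero exponentially. The nominal solution is unchanged if controller $i$ reads $(1+\Delta_i)e$ in place of $e$, and exponential stability persists for small $\Delta_i$. Regulation and average sharing therefore remain exact under sufficiently small mismatches in the sensor gains.

### C. A Lower Bound for All Linear Communication-Free Laws

Now let an arbitrary law (4) solve Problem 2 with $\tau\ge1$. Fix $w$ with $\Xi(w)\ne0$. The complex span of the signals $u^*$ is a nonzero shift-invariant space of trigonometric polynomials. We can thus choose a complex $v(0)$ such that $u^*/N=e^{\mathrm j\omega t}$, where $\mathrm j\omega$ is an eigenvalue of $S$.

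Combine the nominal solutions for the real and imaginary parts of $v(0)$. Their values of $\bar u^2$ sum to one, so

$$y_i^*=e^{\mathrm j\omega t}+\delta_i(t),\qquad|\delta_i|\le\epsilon,\qquad\sum_i\delta_i=0.\tag{20}$$

Consider the solution with $v=0$ that starts at $t_0$ with unit $i$ at $X_i^*(t_0)$ and everything else at zero. Let $\zeta_{i,t_0}$ be its imbalance, extended by zero to $t<t_0$. This solution is the negative of the deviation caused by a reset, so (iii) gives $\|\zeta_{i,t_0}\|^2\le\tau$.

In the rest of this subsection, norms are taken over $J=[0,T_1]$ with $T_1=128\tau$. Let $\mathcal R$ be the zero-state map from $d$ to $\mathcal L_0\mathbf y$ on $J$. A load disturbance $d$ and a sensor noise $\nu=Pd$ have the same effect on the units. Therefore (iv) and causality give

$$\|\mathcal Rd\|\le\Gamma\min\{\|d\|,\|Pd\|\}.\tag{21}$$

Suppose we apply $d=-y_i^*$ from time $t_0$ on, starting from the initial state that defines $\zeta_{i,t_0}$. By (5), unit $i$ can continue its nominal motion while the plant and the other units stay at rest, because the plant input and the error are then zero. By uniqueness, this is the solution. Superposition yields

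$$\mathcal R[1_{t\ge t_0}y_i^*]=\zeta_{i,t_0}-1_{t\ge t_0}\,y_i^*\mathcal L_0\mathbf e_i,\qquad t_0\in J.\tag{22}$$

This identity forces $\mathcal R$ to be large in many directions.

**Lemma 6.** Every closed subspace $\mathcal F\subset L_2(J)$ of codimension at most $N/4$ contains some $d\ne0$ with $\|\mathcal Rd\|\ge\|d\|/(12\epsilon)$.

*Proof:* For $\beta\in\mathbb C^N$, put $d_\beta=\sum_i\beta_i\delta_i$ and $\zeta_\beta=\sum_i\beta_i\zeta_{i,0}$. The nonnegative Hermitian form

$$\frac{\|d_\beta\|^2}{\epsilon^2T_1}+\frac{\|\zeta_\beta\|^2}{\tau}$$

has trace at most $2N$. The vectors $\beta$ with $\sum_i\beta_i=0$ and $d_\beta\in\mathcal F$ form a subspace of dimension at least $N-1-N/4\ge N/4$. This subspace thus contains a unit vector $\beta$ at which the form is at most $8$. For this vector,

$$\|d_\beta\|\le3\epsilon\sqrt{T_1},\qquad\|\zeta_\beta\|\le\sqrt{T_1}/4 .$$

Since $\sum_i\beta_i=0$, we have $d_\beta=\sum_i\beta_iy_i^*$. By (20) and (22),

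$$\mathcal Rd_\beta=\zeta_\beta-e^{\mathrm j\omega t}\beta-\mathcal L_0\,\mathrm{col}(\beta_i\delta_i).$$

Hence $\|\mathcal Rd_\beta\|\ge(1-\epsilon-\tfrac14)\sqrt{T_1}\ge\sqrt{T_1}/4$. ∎

**Lemma 7.** Every law (4) that solves Problem 2 with $\tau\ge1$ has $\Gamma\ge c\Lambda^r/\epsilon$.

*Proof:* We apply Lemma 6 to three subspaces, one for each term of $\Lambda$.

*Step 1.* Taking $\mathcal F=L_2(J)$ and using (21) gives $\epsilon\Gamma\ge1/12$.

*Step 2.* We show that $\epsilon\Gamma\ge c(N/T_1)^r$. By Step 1, we may assume that $N/T_1$ exceeds a large constant. Put $m=\lfloor N/(4r)\rfloor\ge1$ and $\ell=T_1/m\le8rT_1/N$, so that $\ell$ is small.

Let $(z,\xi)$ be the open-loop response of the plant to $u_p=d$, from rest and with $v=0$. Let $\mathcal F$ consist of those $d$ for which $\xi$ vanishes at $0,\ell,\dots,(m-1)\ell$. Its codimension is at most $rm\le N/4$.

For $d\in\mathcal F$, the Cauchy–Schwarz inequality on each subinterval gives $\|\xi_k\|\le\ell\|\dot\xi_k\|$. Hence $\|\xi_k\|\le\ell^{\,r-k+1}\|\dot\xi_r\|$. Since $A_1$ is Hurwitz, $\|z\|\le C\|\xi_1\|$. The plant equation then gives

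$$\|\dot\xi_r\|\le C\ell\|\dot\xi_r\|+b\|d\| .$$

For $C\ell\le1/2$, it follows that $\|Pd\|=\|\xi_1\|\le2b\ell^r\|d\|$. Lemma 6 and (21) yield $1/(12\epsilon)\le2b\ell^r\Gamma$, as required.

*Step 3.* We show that $\epsilon\Gamma\ge c\big(\sqrt N/(\epsilon T_1)\big)^r$. Averaging (22) over $i$ and using (20) gives

$$\big\|\mathcal R[1_{t\ge t_0}e^{\mathrm j\omega t}]\big\|\le\sqrt\tau+\epsilon\sqrt{T_1/N}\le\sqrt{T_1}\qquad\text{for all }t_0\in J .$$

Let $W=1/(s-\mathrm j\omega)$. Then

$$\mathcal RWg=\int_Jg(t_0)e^{-\mathrm j\omega t_0}\,\mathcal R[1_{t\ge t_0}e^{\mathrm j\omega t}]\,dt_0$$

so $\mathcal RW$ has Hilbert–Schmidt norm at most $T_1$. Its singular value of index $\lfloor N/4\rfloor+1$ is therefore at most $2T_1/\sqrt N$. Thus there is a closed subspace $\mathcal G$ of codimension at most $N/4$ on which

$$\|\mathcal RWg\|\le\frac{2T_1}{\sqrt N}\|g\|.$$

For $\sigma\ge1$, define

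$$U(s)=\frac{Q(s)}{(s+\sigma)^r},\qquad D(s)=(s-\mathrm j\omega)(1-U(s)).$$

Then $d=WDd+Ud$ and $PU=b/(s+\sigma)^r$. On $\operatorname{Re}s\ge0$, (2) gives

$$|(s+\sigma)^r-Q(s)|\le C\sigma(|s|+\sigma)^{r-1}.$$

Since $|s+\sigma|\ge(|s|+\sigma)/\sqrt2$ there, we obtain $|D(s)|\le C\sigma$.

Apply Lemma 6 to $\mathcal F=\{d:Dd\in\mathcal G\}$, and bound $\mathcal RUd$ by (21). For a constant $C_1$ this gives

$$\frac1{12\epsilon}\le\frac{C_1\sigma T_1}{\sqrt N}+\frac{b\Gamma}{\sigma^r}.$$

Take $\sigma=\sqrt N/(24C_1\epsilon T_1)$. If $\sigma\ge1$, then $\epsilon\Gamma\ge\sigma^r/(24b)$. If $\sigma<1$, Step 1 gives the claim.

Since $T_1=128\tau$, the three steps together prove the lemma. ∎

### D. Solvability of Problem 2

Lemmas 5 and 7 give the main result.

**Theorem 2.** Under Assumptions 1 and 2, there are constants $c,C,\tau_0>0$, depending only on the family (1), such that for all $N\ge2$, $0<\epsilon\le1/2$, and $\tau\ge\tau_0$,

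$$\frac c\epsilon\Big(1+\frac N\tau+\frac{\sqrt N}{\epsilon\tau}\Big)^r\le\Gamma^*(N,\epsilon,\tau)\le\frac C\epsilon\Big(1+\frac N\tau+\frac{\sqrt N}{\epsilon\tau}\Big)^r .$$

The upper bound is achieved by the law (9), (14), which uses a common clock.

*Remark 4.* The quantity $\Lambda$ is the order of the carrier frequency. The term $N/\tau$ arises because $N-1$ disagreements must pass through one scalar plant in time $\tau$. The term $\sqrt N/(\epsilon\tau)$ arises because the small ripple must be distinguished from the large transient of a restart. At this frequency the plant attenuates the ripple by $\Lambda^{-r}$. Undoing the attenuation and the factor $\epsilon$ amplifies the noise.

*Remark 5.* Under the networked law of [1], the units are identical and receive the same error signal. There is no ripple, and $d$ and $\nu$ create no imbalance. Theorem 2 thus measures the benefit of the network. Without it, the gain is at least of order $1/\epsilon$, and keeping it at that order requires a recovery time at least of order $N+\sqrt N/\epsilon$.

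*Remark 6.* No time-invariant law (4) solves Problem 2. For such a law, the nominal solution (20) would converge to a pure tone with $e\equiv0$ and $y_i=\hat y_ie^{\mathrm j\omega t}$, where $|\hat y_i|\ge1/2$. Multiply the motions of units 1 and 2 by $\hat y_2$ and $-\hat y_1$, and leave the plant and the other units at rest. This is a nondecaying solution with $v=0$, contrary to (i).

## V. An Example

Consider the motor-driven shaft of [1], first with speed $\xi_1$ as the regulated output:

$$\dot\xi_1=(-2+w_1)\xi_1+(2+w_2)u_p+(-2+w_3)T_L,\qquad|w_k|\le0.3 .$$

Let the reference speed and the load torque $T_L$ be constant. Then $r=l=1$. The regulator $\dot\eta=-e$, $u_p=\eta$ can serve as (7), since $s^2+(2-w_1)s+2+w_2$ is Hurwitz.

For two motors, $q_1=-q_2=\sin\Omega t$, and the torque commands in (14) are

$$\chi_1=(1+\kappa\sin\Omega t)\eta_1,\qquad\chi_2=(1-\kappa\sin\Omega t)\eta_2 .$$

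Their sum is $\eta_1+\eta_2+\kappa(\eta_1-\eta_2)\sin\Omega t$. The shaft is excited at the carrier frequency only while the integrators disagree. The phase of this excitation tells each motor whether its share is too large or too small.

Theorem 2 gives the following orders for a fixed $\tau\ge\tau_0$. The second row is the angle-tracking problem considered in [1].

| Regulated output | $\Gamma^*$ as $N\to\infty$, $\epsilon$ fixed | $\Gamma^*$ as $\epsilon\to0$, $N$ fixed |
|---|---|---|
| Speed ($r=1$) | $N$ | $\epsilon^{-2}$ |
| Angle ($r=2$) | $N^2$ | $\epsilon^{-3}$ |

## VI. Conclusion

For known first-order actuators and linear controllers with bounded coefficients, we have determined when input sharing is possible without a network. With a uniformly stable closed loop, exact sharing is possible precisely for bounded steady-state inputs, and the regulation and sharing errors cannot both be integrable. A small ripple and a common clock restore exponential regulation, at the optimal cost given by Theorem 2. The exact constants, nonlinear controllers, uncertain actuators, and Problem 2 without a common clock remain open.

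## Appendix A: Proof of Lemma 1

Let the transfer function from $e$ to $u_p$ be

$$-\frac{k_1(s+1)^{l+r-1}}{p(s)(1+s/k_2)^r},\qquad k_1,k_2>0 .$$

It is strictly proper, and $p$ has simple imaginary roots. A partial fraction expansion therefore gives a realization (7) of order $l+r$ with the stated structure. Up to a constant factor, the closed-loop characteristic polynomial is

$$\det(sI-A_1)\big[Q(s)p(s)(1+s/k_2)^r+k_1b(s+1)^{l+r-1}\big].$$

On $\operatorname{Re}s\ge0$, divide the bracket by $(s+1)^{l+r-1}(1+s/k_2)^r$. By (2), $Qp/(s+1)^{l+r-1}$ differs from $s$ by at most a constant $C$. Also $|(1+s/k_2)^{-r}-1|\le r|s|/k_2$. The quotient thus differs from $s+k_1b$ by at most $C+rk_1b|s|/k_2$.

Since $|s+k_1b|\ge(|s|+k_1b)/\sqrt2$, the quotient has no zero if $k_1\min_wb\ge2C$ and $k_2\ge2rk_1\max_wb$. ∎

## Appendix B: Proof of Lemma 4

Until $\mu$ is fixed, the constants below do not depend on it. For real $\omega\neq0$,

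$$|B(\mathrm j\omega)|\le1,\qquad|B(\mathrm j\omega)-1|\le\frac{\mu\Omega}{|\omega|}+\frac{r\mu|\omega|}{\Omega}.$$

Combining this with the bound on $s^rP_c-b$ and with $\mu\Omega\ge1$ gives

$$|\mathcal H(\mathrm j\omega)|\le C,\qquad|\mathcal H(\mathrm j\omega)-b|\le C\mu\Big(\frac\Omega{|\omega|}+\frac{|\omega|}\Omega\Big).\tag{23}$$

Renumber the slots so that $t_0\in I_0$, and replace $I_0$ by its part after $t_0$. Take norms over $I_0\cup\dots\cup I_M$ for an arbitrary $M\ge n$. Put

$$\psi=\sqrt{2n}\sin\Omega t,\qquad g=\mathcal Hf+h,\qquad E=\sqrt T|\theta(t_0)|+\|h\| .$$

Each full slot satisfies $\int_{I_m}\psi^2=T$.

*Freezing the state in each slot.* Only one component of $\theta$ changes in a given slot. For $m\ge1$, let $\alpha_m$ be the value of this active component at the start of $I_m$. Define $f_0=\alpha_m\psi$ on $I_m$ for $1\le m\le M$, and $f_0=0$ elsewhere. With $\alpha=\mathrm{col}(\alpha_1,\dots,\alpha_M)$, we have $\|f_0\|=\sqrt T|\alpha|$.

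By (17) and the Cauchy–Schwarz inequality, the active component moves by at most $\mu T^{-1/2}\|g\|_{L_2(I_m)}$ during $I_m$. Therefore

$$\|f-f_0\|\le\sqrt T|\theta(t_0)|+\mu\|g\|.\tag{24}$$

*Approximating $\mathcal H$ by $b$.* Each full slot contains a whole number of carrier periods. Hence $f_0$ is Lipschitz on $\mathbb R$ with $\|\dot f_0\|=\Omega\|f_0\|$, and it has a compactly supported primitive of norm $\sqrt3\|f_0\|/\Omega$. Plancherel's theorem and (23) give $\|(\mathcal H-b)f_0\|\le C\mu\|f_0\|$.

Put

$$g_1=g-bf_0=(\mathcal H-b)f_0+\mathcal H(f-f_0)+h .$$

By causality, (23), and (24),

$$\|g_1\|\le C\mu(\|f_0\|+\|g_1\|)+CE .$$

Fix $\mu$ so small that, for all $w\in\mathbb W$, we have $\mu b\le1$ and this inequality implies

$$\|g_1\|\le\tfrac b2\|f_0\|+CE.\tag{25}$$

*Contraction over one period.* Let $\gamma_m=(\mu/T)\int_{I_m}\psi g_1$, so that $\sum_m\gamma_m^2\le\mu^2\|g_1\|^2/T$. The numbers $\alpha_1,\dots,\alpha_{n-1},\alpha_n+\gamma_0$ are the components of $\theta(t_0)$. Integrating (17) over $I_m$ gives

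$$\alpha_{m+n}=(1-\mu b)\alpha_m-\gamma_m,\qquad1\le m\le M-n .$$

The triangle inequality in $\mathbb R^M$ yields

$$|\alpha|\le(1-\mu b)|\alpha|+|\theta(t_0)|+\mu\|g_1\|/\sqrt T .$$

Thus $b\|f_0\|\le E/\mu+\|g_1\|$. With (24) and (25), this gives $\|f_0\|+\|g\|+\|f\|\le CE$, uniformly in $M$.

Now let $M\to\infty$. Outside its active slots, a component of $\theta$ equals the value $\alpha_m$ of its next active slot. Hence

$$\|\theta\|^2\le2T\Big(|\theta(t_0)|^2+\sum_m\alpha_m^2\Big)+\frac{2\mu^2}{n}\|g\|^2\le CE^2 .$$

This proves the estimate with $\|h\|$.

*The $L_1$ estimate.* By variation of constants, the response to $h$ is an integral over $t'\ge t_0$ of unforced responses. The response indexed by $t'$ starts from $\theta(t')=-(\mu/T)\varphi(t')h(t')$ with $\mathcal H$ at rest. Since $|\varphi|\le\sqrt{2n}$, the estimate just proved bounds its norm by $C\sqrt{n/T}\,|h(t')|$. Minkowski's inequality completes the proof. ∎

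## References

[1] L. Xu, T. Liu, and Z. Lin, "Cooperative control of parallel actuators for linear robust output regulation of uncertain linear minimum-phase plants," arXiv:2603.29526, 2026.

[2] Z. Chen and J. Huang, *Stabilization and Regulation of Nonlinear Systems: A Robust and Adaptive Approach*. Springer, 2015.

[3] Lim and Oh, *Automatica*, 2024; reference [16] of [1].

[4] Xu, Su, and Liu, *Automatica*, 2025; reference [35] of [1].

[5] "Cooperative robust parallel operation of multiple actuators," journal article, record at pure.bit.edu.cn/en/publications/cooperative-robust-parallel-operation-of-multiple-actuators.

[6] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," *IEEE Trans. Autom. Control*, 2019; arXiv:1711.07332.

[7] A. Tuladhar, H. Jin, T. Unger, and K. Mauch, "Control of parallel inverters in distributed AC power systems with consideration of line impedance effect," *IEEE Trans. Ind. Appl.*, vol. 36, 2000.

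[8] S. Peyghami, H. Mokhtari, and F. Blaabjerg, "Decentralized load sharing in a low-voltage direct current microgrid with an adaptive droop approach based on a superimposed frequency," *IEEE J. Emerg. Sel. Topics Power Electron.*, vol. 5, no. 3, pp. 1205–1215, 2017.

[9] G. Eirea and S. R. Sanders, "Phase current unbalance estimation in multiphase buck converters," *IEEE Trans. Power Electron.*, vol. 23, 2008.

[10] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[11] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[12] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[13] H. Attouch and R. Cominetti, "A dynamical approach to convex minimization coupling approximation with the steepest descent method," *J. Differential Equations*, vol. 128, 1996.
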